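# A Short Proof that Finite-Horizon Qualitative Multi-Agent Planning is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative Dec-POMDPs (QDec-POMDPs) model teams of agents that must guarantee a goal while acting on private observations. Brafman, Shani, and Zilberstein showed that, for flat models whose horizon is at most the number of states, planning is NEXP-complete for two or more agents, even when the agents' combined observations determine the state. Their argument adapts a five-phase reduction from tiling. We give a complete proof of the same theorem in which each agent hears a board position and names a tile, and does nothing else. The two positions are equal or neighboring, and are sent most significant bit first. The last bits sent then identify the constraint to be checked, so no part of the state has to be hidden from both agents. The same reduction proves the NEXP-hardness of finite-horizon two-agent Dec-MDPs.

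## Introduction

Agents that cooperate on a task often have to act without knowing what their teammates have seen. Planning for such a team is hard even if the team as a whole misses nothing, that is, if pooling the current observations would reveal the current state. This property is called *joint observability*. Hardness under joint observability shows that merely dividing information between two agents makes planning intractable.

Brafman, Shani, and Zilberstein (2013) introduced the QDec-POMDP, in which outcomes are possible or impossible rather than more or less likely. They showed that its finite-horizon planning problem is NEXP-complete for every number $m\ge2$ of agents, and that the same holds for the jointly observable special case, the QDec-MDP. In this paper we give a simpler proof of both statements.

The basic plan of the reduction is due to Bernstein, Zilberstein, and Immerman (2000), who studied the probabilistic model. Each of two agents receives a position on an exponentially large board, bit by bit, and answers with a tile. Meanwhile, automata in the state compute how the positions are related. These automata are hidden from both agents, so the model is not jointly observable, and that paper left the two-agent jointly observable case open. Bernstein et al. (2002) settled it with a more elaborate protocol, in which the agents repeat their positions back and are spot-checked. Brafman et al. sketch an adaptation of this protocol, and it is the only approach to the full theorem that we know of. Berwanger and Mathew (2017) outline a reduction of the earlier kind for safety games, for a theorem that does not require joint observability.

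We keep the basic plan, including its use of equal positions to force the agents to agree on one tiling. We also use the textbook description of adding one in binary. Our contribution is a way of combining these that makes joint observability automatic. If two numbers are known to differ by 0 or 1, their last bits tell which. The same is true of their prefixes of any given length. So a system that generates such numbers from the most significant bit down needs to remember only the bits it has just sent, and the agents have just observed those bits.

The next section defines the model. We then prove the theorem, using only the NEXP-completeness of the tiling problem that the earlier proofs start from. We end by comparing the reductions.

## Model Definition

We use the flat model of Brafman et al. (2013).

**Definition 1.** *An $m$-agent QDec-POMDP consists of:*

- *a finite state set $S$, with initial states $b_0\subseteq S$ and goal states $G\subseteq S$;*
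- *for each agent $i$, finite sets $A_i$ of actions and $\Omega_i$ of observations, whose products over all agents are $\vec A$ and $\vec\Omega$;*
- *a transition function $\delta:S\times\vec A\to2^S$;*
- *an observation function $\omega:\vec A\times S\to2^{\vec\Omega}$;*
- *a horizon $T\ge1$.*

*It is a QDec-MDP if, whenever $\vec o\in\omega(\vec a,s)$, the state $s$ is determined by $\vec o$ alone.*

A *policy tree* $q_i$ assigns an action of agent $i$ to each sequence of fewer than $T$ of its observations. A *joint policy* is a vector $\vec q=\langle q_1,\dots,q_m\rangle$ of policy trees. An *execution* of $\vec q$ is a sequence $s_0,s_1,\vec o_1,\dots,s_T,\vec o_T$ with

$$s_0\in b_0,\qquad s_t\in\delta(s_{t-1},\vec a_t),\qquad \vec o_t\in\omega(\vec a_t,s_t),$$

where $\vec a_t[i]=q_i(\vec o_1[i],\dots,\vec o_{t-1}[i])$.

**Definition 2.** *A joint policy is a solution if $s_T\in G$ in each of its executions.*

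**Definition 3.** *QDec-POMDP$_m$ is the problem of deciding whether an $m$-agent QDec-POMDP, given by explicit tables and with $T\le|S|$, has a solution. QDec-MDP$_m$ is its restriction to QDec-MDPs.*

The bound $T\le|S|$ is the one Brafman et al. assume for membership in NEXP.

## Complexity of QDec-POMDP

The upper bound is the usual guess-and-check argument.

**Theorem 1.** *For every $m\ge2$, QDec-POMDP$_m$ is in NEXP.*

*Proof.* Guess a joint policy. The tree of agent $i$ has at most $T|\Omega_i|^T$ nodes. List all $|S|(|S||\vec\Omega|)^T$ sequences $s_0,s_1,\vec o_1,\dots,s_T,\vec o_T$, and accept if each one that is an execution has $s_T\in G$. Since $T\le|S|$, this takes exponential time. □

For the lower bound we use TILING. An instance consists of a finite set $L$ of tile types, a tile $tile_0\in L$, relations $H,V\subseteq L\times L$, and a positive integer $n$ in binary. A map $f:\{0,\dots,n-1\}^2\to L$ is a *consistent tiling* if $f(0,0)=tile_0$ and

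$$\langle f(x,y),f(x+1,y)\rangle\in H,\qquad \langle f(x,y),f(x,y+1)\rangle\in V$$

whenever the positions involved are on the board. Deciding whether a consistent tiling exists is NEXP-complete (Lewis 1978; Papadimitriou 1994).

Positions will be generated by a single rule. We say that a pair of bits $(x',y')$ *may follow* a pair $(x,y)$ if

$$(x',y')=(1,0)\iff x\ne y. \tag{1}$$

In words, unequal bits are followed by $(1,0)$, and equal bits are followed by anything else.

**Lemma 1.** *Let $X$ and $Y$ have binary expansions $x_1\cdots x_k$ and $y_1\cdots y_k$, most significant bit first, and put $x_0=y_0=0$. Then $Y-X\in\{0,1\}$ iff $(x_t,y_t)$ may follow $(x_{t-1},y_{t-1})$ for all $t=1,\dots,k$. In that case $Y-X=x_k\oplus y_k$, where $\oplus$ is addition modulo 2.*

*Proof.* Rule (1) says exactly that the first unequal pair, if there is one, is $(0,1)$, and that all later pairs are $(1,0)$. So it holds throughout iff the two strings are equal or have the form $w01^r$ and $w10^r$ with $r\ge0$. These are the cases $Y=X$ and $Y=X+1$. The last claim follows by taking parities. □

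**Theorem 2.** *For every $m\ge2$, QDec-MDP$_m$ is NEXP-hard, even with one initial state and deterministic observations.*

*Proof.* It suffices to take $m=2$, since further agents can be given one action and one observation each. Fix an instance of TILING. We first assume that $n=2^k$ with $k\ge1$, and remove this assumption at the end.

Let $D=\{0,1\}^2$ and $\mathbf 0=(0,0)$. Reading both coordinates in binary, we write a position $u$ as a string of *digits* $u_1,\dots,u_k\in D$, so that $u=\sum_t2^{k-t}u_t$. To each offset in $D$ we attach a relation on tiles:

$$R_{(0,0)}=\{\langle a,a\rangle:a\in L\},\qquad R_{(1,0)}=H,\qquad R_{(0,1)}=V,\qquad R_{(1,1)}=L\times L.$$

The states are $win$, $lose$, and all tuples

$$(t,c,d,z)\in\{0,\dots,k\}\times D\times D\times\{0,1\}.$$

Here $t$ is the time, $c$ and $d$ are the digits just sent to agents 1 and 2, and $z$ records whether agent 1 has received only zeros. The initial state is $(0,\mathbf 0,\mathbf 0,1)$. We set $G=\{win\}$, $A_1=A_2=L$, and $T=k+1$.

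**Generate Phase.** For $t<k$ the actions are ignored. The successors of $(t,c,d,z)$ are all states $(t+1,c',d',z')$ such that

- $(c'[j],d'[j])$ may follow $(c[j],d[j])$ in both coordinates $j=1,2$, and
- $z'=1$ iff $z=1$ and $c'=\mathbf 0$.

**Test Phase.** In state $(k,c,d,z)$, the joint action $\langle a_1,a_2\rangle$ leads to $win$ if

$$\langle a_1,a_2\rangle\in R_{c\oplus d}\quad\text{and}\quad(z=1\Rightarrow a_1=tile_0).$$

Otherwise it leads to $lose$. Both of these states are absorbing.

**Observations.** On entering $(t,c,d,z)$, agent 1 observes $(t,c,z)$ and agent 2 observes $d$. On entering $win$ or $lose$, both agents observe that state.

Every component of the state is observed by an agent, so this is a QDec-MDP. It has $32(k+1)+2>T$ states, and its tables can be written in polynomial time.

**Correctness.** Apply Lemma 1 to each coordinate. It shows that the generate phase can send the digits of $u$ to agent 1 and those of $v$ to agent 2 iff $v-u\in D$. The phase then ends in a state with $c\oplus d=v-u$, and with $z=1$ iff $u=\mathbf 0$.

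The first $k$ observations of agent 1 are a one-to-one function of $u$ alone, because $t$ and $z$ are computed from its own digits. Those of agent 2 are the digits of $v$. Hence the final actions of a joint policy define two maps $f_1,f_2$ from positions to tiles, and every pair of maps arises from some joint policy. The joint policy is a solution iff

$$f_1(\mathbf 0)=tile_0\quad\text{and}\quad\langle f_1(u),f_2(v)\rangle\in R_{v-u}\ \text{ for all positions }u,v\text{ with }v-u\in D. \tag{2}$$

The offset $(0,0)$ in (2) says that $f_1=f_2$. The remaining conditions say that this common map is a consistent tiling. Thus a solution exists iff a consistent tiling exists.

**Other board sizes.** For general $n$, take the least $k\ge1$ with $n\le2^k$, and let $N_1\cdots N_k$ be the binary expansion of $n-1$. For $j=1,2$, add to the state a bit $e_j$, initially 1, that records whether the bits of $v[j]$ sent so far agree with those of $n-1$. Agent 2 observes both new bits. Delete each transition from time $t<k$ in which $e_j=1$ and $d'[j]>N_{t+1}$ for some $j$. A successor with $d'=\mathbf 0$ always remains.

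This removes exactly the runs in which $v$ is off the board. In the other runs $u$ is on the board too, since $v-u\in D$. The model is still a QDec-MDP, and it has at most four times as many states. The new bits are computed from agent 2's own digits, so its observations remain a one-to-one function of $v$ alone. The correctness argument therefore applies unchanged. □

Since QDec-MDP$_m$ is a special case of QDec-POMDP$_m$, Theorems 1 and 2 give the full result.

**Corollary 1** (Brafman et al. 2013). *For every $m\ge2$, the problems QDec-POMDP$_m$ and QDec-MDP$_m$ of Definition 3 are NEXP-complete.*

**Example 1.** Let $n=8$, $u=(3,5)$, and $v=(4,5)$. In binary, $u=(011,101)$ and $v=(100,101)$. Agent 1 receives the digits $(0,1),(1,0),(1,1)$, and agent 2 receives $(1,1),(0,0),(0,1)$. The last digits give $(1,1)\oplus(0,1)=(1,0)$, so the two tiles are tested against $H$. Agent 1 cannot tell which test is being made. It has the same observations when $v$ is $(3,5)$, $(3,6)$, or $(4,6)$.

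The reduction also applies to the probabilistic model. A Dec-MDP is a jointly observable model with transition and observation probabilities, and with rewards in place of a goal.

**Corollary 2** (Bernstein et al. 2002). *It is NEXP-hard to decide whether a two-agent Dec-MDP with horizon $T<|S|$ has a joint policy whose expected total reward reaches a given threshold.*

*Proof.* In the model above, make the successors of each state under each joint action equally likely. Give reward 1 for passing the test, and no other reward. Every execution has positive probability, so a joint policy has expected reward at least 1 iff it is a solution. □

## Comparison with Earlier Reductions

Table 1 compares the three constructions. The original reduction chooses the two positions independently and reads them from the least significant bit up. Their relationship then depends on the whole past and must be stored in the state. Showing this record to an agent would tell it something about its partner's position, and hence about the coming test.

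The five-phase reduction postpones computing the relationship until the tiles have been chosen. By then the system has forgotten the positions, so the agents must echo them. A further mechanism is needed to keep the echo honest.

In our reduction the relationship is $c\oplus d$, a function of the current digits. There is no record of it to conceal, so the select and echo phases are not needed. Neither is an argument that the agents echo truthfully.

Table 1: Two-agent reductions from TILING, for $n$ a power of two.

| | Bernstein et al. (2000) | Bernstein et al. (2002), as adapted by Brafman et al. | This paper |
|---|---|---|---|
| Jointly observable | no | yes | yes |
| Phases | 2 | 5 | 2 |
| Each agent supplies | a tile | a tile and its whole position | a tile |
| Memory beyond the clock and current bits | four automata | spot-check positions and values, adjacency tracking, data on the chosen tiles | one bit |

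## Conclusion

We gave a short proof that planning in flat QDec-POMDPs and QDec-MDPs, with horizon at most the number of states, is NEXP-complete for two or more agents. The reduction consists of one rule for generating bits and one test, and it also yields the known lower bound for two-agent Dec-MDPs.

The generate phase relies on nondeterministic transitions. Our proof therefore does not address the question, raised by Brafman et al., of whether deterministic transitions lower the complexity. It would be interesting to see whether other hardness proofs built on the five-phase reduction can be shortened in the same way.
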